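\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}

\title{\textbf{A sharp threshold for certifying variational inference in Bayesian variable selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference gives a lower bound on the marginal likelihood, but to know its accuracy one needs an upper bound. We ask when a good upper bound can be computed in polynomial time, for linear regression with the normal mixture spike-and-slab prior and more variables than observations. We take independent Gaussian covariates and a fixed true model, so that the variational error tends to zero, and find a sharp threshold in the hyperparameters. On one side, a new deterministic error bound, valid for every data set, tends to zero. On the other side, the data cannot be told apart by low-degree polynomials from data on which the error exceeds $n^{2/3}$, and we obtain matching upper and lower exponents. For the usual diffuse slab, a hardness hypothesis for sparse PCA implies that no polynomial-time diagnostic improves the trivial bound $O(n)$ by a power of $n$, and that no exact posterior sampler runs in polynomial time.\\
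\noindent\textbf{Keywords:} Bayesian variable selection, variational inference, spike-and-slab prior, certification, low-degree polynomials
\end{abstract}

\section{Introduction}

Spike-and-slab priors built from two normal distributions are a standard tool for variable selection \cite{GM93,EMVS,NH14}. Their posterior is a sum over $2^p$ models, and is approximated by Markov chain Monte Carlo (MCMC) or by variational Bayes (VB). For these and related priors there are guarantees both for sampling \cite{YWJ,KSTZ} and for VB \cite{OYM,RS}. When $p>n$, such guarantees depend on conditions that the user cannot readily check, such as sparse eigenvalue bounds, or closeness of the evidence lower bound (ELBO) to its supremum \cite{HZZ}. This is one reason for the interest in diagnostics which assess an approximation on the data at hand \cite{Yao,Huggins}.

Lin \cite{Lin} derived VB algorithms for the normal mixture prior, studied their consistency when $p$ is much smaller than $n$, and asked for a choice of the spike variance $v_0$ and slab variance $v_1$ that carries a theoretical guarantee. In this paper we take $p\gg n$ and ask for a guarantee that can be checked. For which hyperparameters can a fast computation prove that the variational answer is close to the posterior? Our contributions are as follows:\\
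(i) we give a deterministic polynomial-time upper bound on the variational error, which is valid without any assumption on the data;\\
(ii) we find an explicit region of hyperparameters in which this bound tends to zero on Gaussian designs, and bound its growth outside the region;\\
(iii) for $p\ge n^{4/3}$, we prove a low-degree lower bound that matches both the boundary of the region and the exponent outside it;\\
(iv) for diffuse slabs, we show by reduction from sparse PCA that efficient diagnostics and efficient exact samplers do not exist.

The low-degree bound is an unconditional theorem about a large class of statistics. Its extension to all efficient algorithms is conjectural, and (iv) is conditional on Assumption 4 below.

Three lines of earlier work are close to ours.\\
(i) Convex relaxations can certify optimality in ridge-penalized subset selection \cite{PWE}, and integer programming often finds the best subset long before it proves optimality \cite{BKM}. Our bound starts from the duality used in \cite{PWE}. That argument alone does not reach the threshold.\\
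(ii) Certifying the restricted isometry property beyond sparsity $\sqrt n$ appears to be hard \cite{WBP,DKWB}. We borrow from \cite{BKW,DKWB} the idea of hiding a direction of small variance in a Gaussian matrix. These results do not settle our question, since a certificate need not verify restricted isometry. Indeed, ours excludes competing models of size $n^{2/3}$, and the matching lower bound needs a new planting of rank two.\\
(iii) Estimating the convergence time of a general Markov chain is hard in the worst case \cite{BBM}, and negative spikes make sparse regression hard for some correlated designs \cite{KKMR,BDT}. Here the design is independent, the true model is easy to find, and the approximation is correct. Only its verification is hard.

\section{Linear Regression Model Setup}

Let $\X\in\mathbb R^{n\times p}$ have columns $\X_j$, with $n,p\ge3$. We take the error variance as known and equal to one:
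\[
\y\mid\boldsymbol\beta\sim \mathrm N_n(\X\boldsymbol\beta,I),\qquad
\beta_j\mid\gamma_j\sim \mathrm N(0,v_{\gamma_j}),\qquad
\gamma_j\sim\mathrm{Bernoulli}(\rho),
\]
independently over $j$, where $0\le v_0<v_1$ and $0<\rho\le1/2$. Put
\[
L=\ln\frac{1-\rho}{\rho},\qquad v=v_1-v_0,\qquad g=nv,\qquad \kappa=1+pv_0 .
\]
Identify $\boldsymbol\gamma$ with $T=\{j:\gamma_j=1\}$. Integrating out $\boldsymbol\beta$ gives
\begin{equation}\label{post}
\begin{gathered}
\pi(T,\y)\propto e^{-L|T|}(\det K_T)^{-1/2}e^{-Q(T)/2},\\
K_T=I+v_0\X\X^\top+v\X_T\X_T^\top,\qquad Q(T)=\y^\top K_T^{-1}\y .
\end{gathered}
\end{equation}

Let $S$ be a selected model, and $s=|S|$. The mean-field family $q(\boldsymbol\beta)\prod_jq(\gamma_j)$ contains the law $q_S$ which fixes the model at $S$ and draws $\boldsymbol\beta$ from $\pi(\boldsymbol\beta\mid S,\y)$. Its error is
\[
\G=\mathrm{KL}\big(q_S\,\|\,\pi(\cdot\mid\y)\big)=-\ln\pi(S\mid\y).
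\]
A \emph{certificate} is a function $\Cert(\X,\y,S)$ such that $\Cert\ge\G$ for every input. For any other approximation $q$,
\[
\mathrm{KL}\big(q\,\|\,\pi(\cdot\mid\y)\big)=\G+\ln\pi(S,\y)-\mathrm{ELBO}(q),
\]
and $\pi(S,\y)$ is explicit. So bounding $\G$ is equivalent to bounding the marginal likelihood from above, or to bounding the error of any approximation with a computable ELBO.

We now construct a certificate. Let $P_S$ be the projection onto the span of $\X_S$, and $P$ the projection onto the orthogonal complement of the span of $(\X_S,\y)$. With $\|\cdot\|$ the Euclidean or operator norm, define
\[
\begin{gathered}
A=\X/\sqrt{n\|K_\emptyset\|},\qquad B=PA,\qquad Z=P\X,\qquad \hat\phi=v\X_S^\top K_S^{-1}\y,\\
\mathbf e=(\kappa I+v\X_S\X_S^\top)^{-1}\y,\qquad
\zeta=\X^\top K_S^{-1}\y/\sqrt n,\qquad \zeta^0=\X^\top\mathbf e/\sqrt n .
\end{gathered}
\]
Models that omit a member of $S$ are controlled by
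\[
\begin{gathered}
m=\sqrt{n\lambda_{\min}(A_S^\top A_S)}\,\min_{i\in S}|\hat\phi_i|,\qquad
\ell=\frac{m^2}{\ln p},\qquad \xi_j=\frac{m\|P_SA_j\|}{\ln p},\\
\Psi=(2^s-1)\,e^{sL-\ell/2}\,(\det K_S/\det K_\emptyset)^{1/2},
\end{gathered}
\]
where $m=0$ if $S=\emptyset$.

For models that add $k$ variables, call a pair $a\in\mathbb R^n$, $d\in(0,\infty)^{S^c}$ \emph{$k$-admissible} if
\begin{equation}\label{adm}
\|Bx\|^2+\|x\|^2/g\ \ge\ 2a^\top Bx-\|a\|^2+\sum_jd_jx_j^2
\end{equation}
for every $x$ supported on at most $k$ coordinates of $S^c$. Its \emph{value} is
\begin{equation}\label{value}
e^{\|a\|^2/2}\frac{W^k}{k!},\qquad
W=\sum_{j\notin S}\exp\Big\{-L+\frac{(|\zeta_j-a^\top B_j|+\xi_j)^2}{2d_j}\Big\}.
\end{equation}
We also use the \emph{trivial value} $e^{(\|\y\|^2+\ell)/2}(pe^{-L})^k/k!$.

From now on, column indices range over $S^c$ unless stated otherwise. For $1\le h\le\min(n,p-s)$, let $H$ consist of the $h$ indices with largest $|\zeta^0_j|$, and let $\Pi_H$ be the projection onto the span of $B_H$. Put
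\[
\eta_{h,k}=\max_{j\notin H}\|\Pi_HB_j\|^2+k\max_{i\ne j;\ i,j\notin H}|B_i^\top\Pi_HB_j|,\qquad
\delta=\min\Big\{\frac12,\frac{\ln n}{g}\Big\}.
\]
We use the following pairs, whenever they are defined and $d>0$:
\begin{itemize}
\item[(P1)] $a=0$ and $d_j=\min_i\|B_i\|^2-k\max_{i\ne l}|B_i^\top B_l|$;
\item[(P2)] $a=0$, $d_j=\delta\lambda_{\min}(B_H^\top B_H)$ on $H$, and $d_j=1/g-2\delta\eta_{h,k}$ off $H$;
\item[(P3)] $a=B_H(B_H^\top B_H)^{-1}\zeta_H^0$ and $d_j=1/g$.
\end{itemize}
The pair (P2) is the one that passes the $\sqrt n$ barrier. It checks only that a few columns outside $H$ cannot cancel a combination of columns in $H$.

\begin{algorithm}[H]
\caption{certificate for the variational error}
\begin{algorithmic}[1]
\Require $(\X,\y,S,v_0,v_1,\rho)$
\State compute $B,\zeta,\zeta^0,\xi,\ell,\Psi$
\For{$k=1,\ldots,p-s$}
\State $\Phi_k=$ the least of the trivial value and the values of (P1)--(P3) over all $h$
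\EndFor
\Ensure $\Cert_*=\ln(1+\Psi)+\ln\big(1+\sum_{k\ge1}\Phi_k\big)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

The first two results hold for all data and are proved in Appendix 1. Running times count operations on real numbers.

\begin{proposition}
Algorithm 1 runs in time polynomial in $n$ and $p$, and $\Cert_*\ge\G$. The inequality remains true if any $\Phi_k$ is replaced by the value of a $k$-admissible pair.
\end{proposition}

\begin{proposition}
Let $f\ne0$ be supported on $V\subset S^c$, and let $\|\X_j\|^2\le4n$ for $j\in V$. Then
\[
\G\ \ge\ \frac{(\zeta^\top f)^2}{2(\|\X f\|^2/n+\|f\|^2/g)}-|V|\Big(L+\frac12\ln(1+4g)\Big).
\]
\end{proposition}

For the asymptotic results, $n\to\infty$ and the hyperparameters may depend on $n$.

\begin{assumption}
Under $\PP_0$, the entries of $\X$ and $\boldsymbol\varepsilon$ are independent $\mathrm N(0,1)$ variables and $\y=\X\boldsymbol\beta_0+\boldsymbol\varepsilon$. The set $S$ is the support of $\boldsymbol\beta_0$. Neither $S$ nor $\boldsymbol\beta_{0,S}$ depends on $n$. Moreover $p=n^{b+o(1)}$ with $b>1$.
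\end{assumption}

\begin{assumption}
$pv_0=O(1)$, $1\le g\le p^{O(1)}$, and $L=n^{\alpha+o(1)}$ with $0\le\alpha<1$. Also $L\ge C_0\ln p$, where $C_0\ge2$ is a sufficiently large constant depending only on $\boldsymbol\beta_{0,S}$ and the bound on $pv_0$.
\end{assumption}

\begin{assumption}
With $r^2=\kappa^{-2}+\|\boldsymbol\beta_0\|^2(\kappa+g)^{-2}$, the limit
\[
\theta=\lim_{n\to\infty}\frac{L}{g\,r^2\ln p}\in[0,\infty]
\]
exists. We write
\[
\chi=b(1-\theta),\qquad \chi_c=\tfrac23(1+\alpha).
\]
\end{assumption}

\noindent\textbf{Remark:} Under Assumption 1, thresholding the marginal correlations already finds $S$. The usual choice, with $\rho$ a negative power of $p$ and $v_1$ constant or growing, has $\alpha=\theta=0$. When $\chi>0$, about $n^\chi$ irrelevant variables satisfy $g\zeta_j^2/2>L$. By Proposition 2, such variables would be worth including if their columns nearly cancelled.

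\begin{theorem}
(Accuracy of the Approximation) Under Assumptions 1--2, $\G\to0$ in $\PP_0$-probability.
\end{theorem}

\begin{theorem}
(Certification) Under Assumptions 1--3:\\
(i) if $\chi<\chi_c$ or $\alpha>1/2$, then $\Cert_*\to0$ in $\PP_0$-probability;\\
(ii) if $\chi\ge\chi_c$, then $\PP_0(\Cert_*\le n^{\chi'})\to1$ for every $\chi'>\min(\chi,1)$.
\end{theorem}

Theorem 1 is of a familiar kind \cite{NH14,YWJ}, and shows that the claim to be certified is true throughout. Both proofs are in Appendix 2.

\section{Computational Lower Bounds}

\subsection{The threshold}

Let $\F$ be the $\sigma$-field generated by $\X_S$, $\y$ and $(I-P)\X$. A \emph{statistic of degree $D$} is a function in $L^2(\PP_0)$ that is a polynomial of degree at most $D$ in $Z$, with arbitrary $\F$-measurable coefficients. This includes every polynomial of degree $D$ in $(\X,\y)$. It also allows any preliminary screening of variables by their scores $\zeta^0_j$.

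\begin{theorem}
(Matching Lower Bound) Let Assumptions 1--3 hold with $\chi>\chi_c$ and $\alpha<1/2$. Suppose that $b\ge4/3$ or $\chi\ge1$. For every $\chi'<\min(\chi,1)$ there are a law $\PP_1$ of $(\X,\y)$ and a constant $c>0$ such that:\\
(i) $\PP_1(\G\ge n^{\chi'})\to1$;\\
(ii) for large $n$, every statistic $F$ of degree at most $n^c$ satisfies
\[
(\E_1F-\E_0F)^2\le n^{-c}\operatorname{Var}_0F .
\]
\end{theorem}

The proof is in Appendix 3. By (i), a certificate which is below $n^{\chi'}$ with high $\PP_0$-probability distinguishes $\PP_0$ from $\PP_1$ with vanishing error. By (ii), statistics of degree $n^c$ do not separate these laws even weakly. This is the standard low-degree criterion for computational hardness \cite{KWB}. In this sense, for $b\ge4/3$ the best efficiently certifiable error is
\[
\begin{cases}
o(1), & \chi<\chi_c\ \text{ or }\ \alpha>1/2,\\
n^{\min(\chi,1)+o(1)}, & \chi>\chi_c\ \text{ and }\ \alpha<1/2 .
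\end{cases}
\]

\noindent\textbf{Remark:} For example, let $p=n^2$, $v_0=0$, $\boldsymbol\beta_0=0$ and $L=a_0\ln p$. The certifiable error tends to zero for $nv_1<3a_0/2$. It jumps to $n^{2/3}$ at that point, and reaches $n^{1-o(1)}$ at $nv_1=2a_0$. The pair $a=0$, $d_j=1/g$, which corresponds to the relaxation of \cite{PWE}, stops working at $nv_1=a_0$.

\noindent\textbf{Remark:} Theorem 2(i) is an explicit rule for choosing hyperparameters with a checkable guarantee, and Theorem 3 gives its price. One can narrow the slab until $g=O(L/\ln p)$, which shrinks the coefficients by the factor $g/(\kappa+g)$. Or one can raise $L$ to about $\sqrt n$, which outweighs the likelihood gain from coefficients of smaller order than $n^{-1/4}$.

\subsection{Diffuse slabs}

For the usual hyperparameters we can treat all polynomial-time algorithms. We can also allow diagnostics that are valid only with high probability, and only for well-behaved regression data.

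\begin{assumption}
(Hardness of Sparse PCA with a Negative Spike) Fix any $\nu\in(0,1)$ and $\chi'\in(1/2,1)$. Let $N=n^2$, $k=\lfloor n^{\chi'}\rfloor$, and $u=\mathbf 1_U/\sqrt k$ for a uniformly random $k$-subset $U$ of $\{1,\ldots,N\}$. For every randomized polynomial-time test, the acceptance probabilities on $n$ samples from $\mathrm N(0,I_N)$ and on $n$ samples from $\mathrm N(0,I_N-(1-\nu)uu^\top)$ differ by $o(1)$.
\end{assumption}

This is the conjecture that sparse PCA needs about $k^2$ samples, in the case of a negative spike of constant size. Versions with other spike strengths and sign patterns are studied and used in \cite{BB,DKWB,KKMR,BDT}.

\begin{theorem}
(Diagnostics and Exact Sampling) Let Assumptions 1, 2 and 4 hold with $b>4$, $L=O(\ln p)$ and $g\to\infty$.\\
(i) For every $\chi'\in(1/2,1)$ there is $\nu\in(0,1)$ with the following property. Let $\mathcal P_n$ be the class of linear models with independent $\mathrm N(0,\Sigma)$ rows, $\nu I\preceq\Sigma\preceq I$, at most $2n^{\chi'}$ nonzero coefficients, and independent Gaussian errors with common variance in $[1/2,1]$. If a randomized polynomial-time statistic $\Cert$ satisfies $\PP(\Cert\ge\G)\ge1-\delta_0$ for all $\PP\in\mathcal P_n$, then
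\[
\PP_0(\Cert\ge n^{\chi'})\ge1-\delta_0-o(1).
\]
(ii) If an algorithm returns an exact draw from $\pi(\boldsymbol\gamma\mid\y)$ for every data set, then the $\PP_0$-probability that it halts within any given polynomial time tends to zero.
\end{theorem}

The proof is in Appendix 4.

\section{Conclusion}

When $p\gg n$, a variational approximation can be accurate and easy to compute while its accuracy is hard to verify. We located the boundary in terms of $(v_0,v_1,\rho)$, gave an algorithm that certifies a vanishing error on one side, and proved a matching low-degree bound on the other. The customary diffuse slab lies well inside the hard region.

Our results do not decide the boundary itself, or the case where $1<b<4/3$ and $\chi_c<\chi<1$. Other open directions are an unknown error variance, and the quantile and logistic models of \cite{Lin}.

\section*{Appendix 1}

\begin{lemma}
For any model $T$, with $U=T\setminus S$,
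\begin{equation}\label{expand}
Q(S)-Q(T)=\max_x\Big\{2\sum_{j\in U}\zeta_jx_j-\frac1nx^\top\X^\top K_\emptyset^{-1}\X x-\frac{\|x\|^2}{g}\Big\},
\end{equation}
where $x$ is supported on $S\cup U$ and $x_i=-\sqrt n\,\hat\phi_i$ for $i\in S\setminus T$.
\end{lemma}

\begin{proof}
By the Woodbury identity, $Q(T)$ is the minimum of
\[
(\y-\X\phi)^\top K_\emptyset^{-1}(\y-\X\phi)+\|\phi\|^2/v
\]
over $\phi$ supported on $T$. For $T=S$ the minimizer is $\hat\phi$, extended by zeros, and $K_\emptyset^{-1}(\y-\X\hat\phi)=K_S^{-1}\y$. Substitute $\phi=\hat\phi+x/\sqrt n$ and expand. The linear terms vanish on $S$.
\end{proof}

\begin{proof}[\textbf{Proposition 1 proof}]
The algorithm evaluates $O(np)$ pairs by linear algebra, so its running time is polynomial.

We check admissibility. For (P1) it follows from Gershgorin's theorem, and for (P3) from $\|Bx-a\|^2\ge0$. For (P2), split $x=x'+x''$ into its parts on and off $H$. Since $\delta\le1/2$,
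\[
\begin{aligned}
\|Bx\|^2\ge\|Bx'+\Pi_HBx''\|^2
&\ge\delta\|Bx'\|^2-\frac{\delta}{1-\delta}\|\Pi_HBx''\|^2\\
&\ge\delta\lambda_{\min}(B_H^\top B_H)\|x'\|^2-2\delta\eta_{h,k}\|x''\|^2,
\end{aligned}
\]
where Gershgorin's theorem is used again. This gives \eqref{adm}.

Now let $|U|=k$, and let $x$ be as in Lemma 1. The middle quadratic form in \eqref{expand} is at least
\[
\|Ax\|^2\ge\|P_SAx\|^2+\|B_Ux_U\|^2 .
\]
If $S\not\subset T$, then $\|A_Sx_S\|\ge m$. With $t=\sum_{j\in U}|x_j|\|P_SA_j\|$, it follows that
\[
\|P_SAx\|^2\ge(m-t)_+^2\ge\frac{m^2-2mt}{\ln p}=\ell-2\sum_{j\in U}\xi_j|x_j| .
\]
Apply \eqref{adm} to $x_U$ and maximize over each $x_j$. For any $k$-admissible pair this gives
\[
Q(S)-Q(T)\le\|a\|^2+\sum_{j\in U}\frac{(|\zeta_j-a^\top B_j|+\xi_j)^2}{d_j}-\ell\,\mathbf 1\{S\not\subset T\}.
\]
For $k=0$ we take $a=0$. Since $K_S\succeq I$, we also have
\[
Q(S)-Q(T)\le\|\y\|^2+\ell-\ell\,\mathbf 1\{S\not\subset T\}.
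\]

If $S\subset T$, then $\det K_T\ge\det K_S$ and $|T|=s+k$. Otherwise $\det K_T\ge\det K_\emptyset$ and $|T|\ge k$, and there are $2^s-1$ choices of $T\cap S$. Finally, $\sum_{|U|=k}\prod_{j\in U}\omega_j\le(\sum_j\omega_j)^k/k!$ for nonnegative $\omega_j$. By \eqref{post},
\[
e^{\G}=\sum_T\frac{\pi(T,\y)}{\pi(S,\y)}\le(1+\Psi)\Big(1+\sum_{k\ge1}\Phi_k\Big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proposition 2 proof}]
Let $T=S\cup V$, so that $\G\ge\ln\{\pi(T,\y)/\pi(S,\y)\}$. In \eqref{expand}, take $x=tf$, use $K_\emptyset^{-1}\preceq I$, and maximize over $t$. This gives the first term. The second follows from Hadamard's inequality:
\[
\det K_T/\det K_S=\det(I+v\X_V^\top K_S^{-1}\X_V)\le(1+4g)^{|V|}.\qedhere
\]
\end{proof}

\section*{Appendix 2}

Below, $C$ denotes constants that do not depend on $n$. Note that $\kappa$ and $r$ are bounded above and away from zero. We use Gaussian and chi-squared tail bounds, and the following fact \cite[Corollary 5.35]{Ver}: for $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

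Suppose that a data set satisfies
\begin{equation}\label{frame}
\|\X\X^\top-pI\|\le C\sqrt{np},\qquad \|\y\|^2\le Cn .
\end{equation}
Then $\|K_\emptyset-\kappa I\|\le C\sqrt{n/p}$. Both $K_S$ and $\kappa I+v\X_S\X_S^\top$ dominate $I$, so the resolvent identity gives, for all $f$,
\begin{equation}\label{score}
\|K_S^{-1}\y-\mathbf e\|\le Cn/\sqrt p,\qquad |(\zeta-\zeta^0)^\top f|\le C\|\X f\|\sqrt{n/p}.
\end{equation}

Under $\PP_0$ and given $\F$, the columns $Z_j$, $j\notin S$, are independent standard Gaussian vectors in the range of $P$, which has dimension $n'=n-s-1$. Since $\mathbf e$ lies in the span of $(\X_S,\y)$, the vector $\zeta^0$ and the sets $H$ are $\F$-measurable.

\begin{lemma}
Under Assumptions 1--2 the following hold with $\PP_0$-probability tending to one, uniformly over the indices shown.\\
(a) \eqref{frame} holds, $\|\X_j\|^2\le2n$, and $\|(I-P)\X_j\|^2\le C\ln p$.\\
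(b) $\Psi=o(1)$, $\ell=o(n)$, $\xi_j=o(1)$, and $\zeta_j-\zeta_j^0=o(1)$.\\
(c) $\zeta_j^0=(r+o(1))z_j$, where the $z_j=\X_j^\top\mathbf e/\|\mathbf e\|$ are independent $\mathrm N(0,1)$ variables. The $i$th largest of the $(\zeta_j^0)^2$ is at most $2r^2\ln(p/i)+o(\ln p)$.\\
(d) $|Z_i^\top Z_j|\le C\sqrt{n\ln p}$ for $i\ne j$. For an absolute constant $c_1>0$, $\lambda_{\min}(Z_U^\top Z_U)\ge n/2$ whenever $1\le|U|\le c_1n/\ln p$.\\
(e) For $h\le n/\ln^3n$ and all $k$, $\eta_{h,k}\le C(h+k\sqrt h)\ln p/n$. The vector $a$ of (P3) satisfies $\|a\|^2\le Ch\ln p$, and $a^\top B_j=o(1)$ for $j\notin H$.
\end{lemma}

\begin{proof}
Parts (a) and (d) follow from the stated tail bounds and a union bound, as there are at most $p^k$ sets of size $k$.

(b) We have $\X_S^\top\X_S/n\to I$, $\X_S^\top\y/n\to\boldsymbol\beta_{0,S}$ and $\|K_\emptyset-\kappa I\|\to0$. Hence
\[
\hat\phi=(\X_S^\top K_\emptyset^{-1}\X_S+I/v)^{-1}\X_S^\top K_\emptyset^{-1}\y=\frac{g}{\kappa+g}\boldsymbol\beta_{0,S}+o(1).
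\]
If $S\ne\emptyset$, then $m\asymp\sqrt n$ and $\ell\asymp n/\ln p$, and (a) gives $\xi_j=O((\ln p)^{-1/2})$. Since $\det K_S/\det K_\emptyset\le(1+2g)^s$ and $\alpha<1$, we get $\Psi\to0$. If $S=\emptyset$, all these quantities vanish.

Multiplying $\X_{S^c}$ on the right by an orthogonal matrix changes none of $K_S,\y,\mathbf e$. So $(\zeta-\zeta^0)_{S^c}$ has a rotation invariant law. Its norm is $O(\sqrt n)$ by \eqref{frame} and \eqref{score}. Its largest coordinate is therefore $O(\sqrt{n\ln p/p})=o(1)$.

(c) Decomposing $\y$ along the span of $\X_S$ and its complement gives $\|\mathbf e\|^2/n=r^2+o(1)$. The vector $\mathbf e$ is independent of $\X_{S^c}$, which gives the law of the $z_j$. The probability that at least $i$ of the $z_j^2$ exceed $2\ln(p\ln p/i)$ is at most
\[
\binom pi\Big(\frac{i}{p\ln p}\Big)^i\le\Big(\frac{e}{\ln p}\Big)^i,
\]
and the sum over $i\ge1$ tends to zero.

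(e) Given $\F$ and $Z_H$, the vectors $\Pi_HZ_j$, $j\notin H$, are independent standard Gaussian vectors of dimension $h$. A union bound over $h,i,j$ gives $\|\Pi_HZ_j\|^2\le Ch\ln p$ and $|Z_i^\top\Pi_HZ_j|\le C\sqrt h\ln p$. This bounds $\eta_{h,k}$. By (c) and (d), $\|a\|^2\le C\|\zeta_H^0\|^2\le Ch\ln p$. Finally,
\[
a^\top B_j=(\zeta_H^0)^\top(Z_H^\top Z_H)^{-1}Z_H^\top Z_j
\]
is conditionally a centred Gaussian variable with variance at most $Ch\ln p/n$. So it is uniformly $O(\sqrt{h/n}\,\ln p)=o(1)$.
\end{proof}

We work on this event for the rest of this appendix. By (b) and (c), $(|\zeta_j|+\xi_j)^2\le3r^2\ln p$. Thus, when $C_0$ is large,
\begin{equation}\label{easy}
a=0\ \text{ and }\ \min_jd_j\ge\frac1{4\kappa}\quad\Longrightarrow\quad W\le e^{-L/2}.
\end{equation}

\begin{proof}[\textbf{Theorem 1 proof}]
For $k\le c_1n/\ln p$, the pair $a=0$, $d_j=1/(4\kappa)$ is admissible by Lemma 2(d). By \eqref{easy} its value is at most $e^{-kL/2}$. For larger $k$ the trivial value is at most $\exp\{Cn-k(L-\ln p)\}$, which is also at most $e^{-kL/2}$ when $C_0$ is large. Proposition 1 gives
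\[
\G\le\Psi+\sum_{k\ge1}e^{-kL/2}\to0.\qedhere
\]
\end{proof}

The sparse eigenvalue bound used in this proof is not available to the algorithm. The next lemma takes its place.

\begin{lemma}
Let $\max(\chi,0)<\chi_0<1$, $h_0=n^{\chi_0}$ and $c_n=L/\ln p$. Let $h_0\le h\le n/\ln^3n$. For large $n$, the pair (P3) satisfies
\begin{equation}\label{W}
W\le e^{-L/2}+h(h_0/h)^{c_n}.
\end{equation}
So does (P2), provided that $\eta_{h,k}\le1/\ln^2n$.
\end{lemma}

\begin{proof}
Since $\chi<1<b$, we have $\theta>0$, and hence $g\ln p=O(L)$.

First take $j\in H$. For (P3), $a^\top B_j=\zeta_j^0$, so the exponent in \eqref{value} is $-L+o(g)$. For (P2), $d_j\ge\delta/(4\kappa)$, so the exponent is at most $-L+12\kappa r^2\ln p+O(g)$. As $g=o(L)$ and $C_0$ is large, these terms sum to at most $e^{-L/2}$.

Now let $j\notin H$ have rank $i>h$. For both pairs, $d_j=(1-o(1))/g$ and $|\zeta_j-a^\top B_j|+\xi_j=|\zeta_j^0|+o(1)$. Choose $\theta_0$ with $1-\chi_0/b<\theta_0<\min(\theta,1)$. For large $n$, $gr^2\le c_n/\theta_0$. By Lemma 2(c), the exponent is at most
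\[
-L+\frac{c_n}{\theta_0}\ln\frac p{h_0}-\frac{c_n}{\theta_0}\ln\frac i{h_0}+o(L)\le-c_n\ln\frac i{h_0},
\]
because $\ln(p/h_0)/\ln p\to1-\chi_0/b<\theta_0$. Since $c_n\ge2$, comparison with an integral gives $\sum_{i>h}(h_0/i)^{c_n}\le h(h_0/h)^{c_n}$.
\end{proof}

\begin{proof}[\textbf{Theorem 2 proof}]
(i) Let $k_1=\sqrt n/\ln n$. For $k\le k_1$, Lemma 2(d) shows that (P1) has $d_j\ge1/(4\kappa)$. So $\Phi_k\le e^{-kL/2}$ by \eqref{easy}. If $\alpha>1/2$, then $k_1L/n\to\infty$, and the trivial value gives the same bound for $k>k_1$. This settles that case.

Suppose that $\alpha\le1/2$ and $\chi<\chi_c$, so that $\chi_c\le1$. Choose $\epsilon\in(0,1/4)$ with $\chi_0=\chi_c-2\epsilon>\max(\chi,0)$. For $k>k_1$ put
\[
k_*=n^{(2-\alpha)/3},\qquad t=\max(1,k_*/k),\qquad h=\lceil n^{\chi_c-\epsilon}t^2\rceil .
\]
We use the identities $n^{\chi_c}k_*^2=n^2$ and $n^{\chi_c}/k_*=n^\alpha$. The first gives $h\le2n^{1-\epsilon}\ln^2n$, so $h$ is in the range of Lemma 3.

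If $k\le k_*$, then $k\sqrt h\le2n^{1-\epsilon/2}$. By Lemma 2(e), $\eta_{h,k}\le n^{-\epsilon/2+o(1)}$, and we use (P2). If $k>k_*$, we use (P3). Then $\|a\|^2\le n^{\chi_c-\epsilon+o(1)}$, while $kL\ge n^{\chi_c+o(1)}$. In both cases $\|a\|^2=o(kL)$ and \eqref{W} holds.

The second identity gives $h/k\le n^\alpha t^3$. Also $h_0/h\le n^{-\epsilon}t^{-2}$ and $c_n\ge2$. Therefore
\[
\frac Wk\le e^{-L/2}+n^{\alpha-\epsilon c_n}t^{3-2c_n}\le\exp\{-(\epsilon/b-o(1))L\}.
\]
Here we used $\alpha\ln n=o(L)$, which holds both for $\alpha=0$ and for $\alpha>0$. It follows that
\[
\Phi_k\le e^{\|a\|^2/2}(eW/k)^k\le e^{-\epsilon kL/(2b)}
\]
for all $k>k_1$. Summing over $k$ and using $\Psi\to0$ proves (i).

(ii) The trivial values give $\Cert_*=O(n)$. If $\chi<1$, take any $\chi_0\in(\chi,1)$ and use (P3) with $h=\lceil n^{\chi_0}\rceil$ for every $k$. Lemmas 2(e) and 3 give
\[
\Cert_*\le\Psi+\|a\|^2/2+W\le Cn^{\chi_0}\ln p.\qedhere
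\]
\end{proof}

\section*{Appendix 3}

Fix $\chi_1$ with $\max(\chi',\chi_c,2-b)<\chi_1<\min(\chi,1)$. The hypotheses of Theorem 3 make this possible. Then $\theta_1=1-\chi_1/b>\theta$. Put
\[
h=\lfloor n^{\chi_1}\rfloor,\qquad k=\Big\lfloor\frac{h}{L\ln n}\Big\rfloor,\qquad k'=\Big\lfloor\frac{k}{\ln n}\Big\rfloor,\qquad \nu=\frac kh,\qquad M=\ln n .
\]
Both $k$ and $k'$ equal $n^{\chi_1-\alpha+o(1)}$. They exceed $\sqrt h$ for large $n$, because $\chi_c>2\alpha$. Define $c>0$ by $4c=\min\{(b+\chi_1)/2,\ 3\chi_1/2-\alpha\}-1$. Then
\begin{equation}\label{small}
\frac n{\sqrt h}\Big(\frac1{\sqrt p}+\frac1{k'}\Big)\le n^{-4c+o(1)}.
\end{equation}

We now define $\PP_1$. Draw $(\X,\y)$ from $\PP_0$, and let $H_+$ index the $h$ largest $z_j$. Let $U$ be a uniform $k$-subset of $H_+$, and write
\[
\mathbf 1_U/\sqrt k=\sqrt\nu\,\bar u+\sqrt{1-\nu}\,u,\qquad \bar u=\mathbf 1_{H_+}/\sqrt h .
\]
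Here $u$ is a unit vector supported on $H_+$ and orthogonal to $\bar u$. Independently, let $w$ have entries $\pm1/\sqrt{k'}$, with independent uniform signs, on a uniform $k'$-subset of $S^c\setminus H_+$, and zeros elsewhere. Let $\PP_1$ be the law of $(\X^*,\y)$, where
\begin{equation}\label{plant}
\X^*=\X+\big(MZu+(\sqrt\nu-1)Zw\big)w^\top .
\end{equation}
This leaves the variables generating $\F$ unchanged, and hence also $\zeta^0$. It lets $k'=o(k)$ ordinary columns nearly cancel the sum of $k$ columns with high scores. The direction $\bar u$ is left alone because an observer knows it.

\begin{proof}[\textbf{Theorem 3(i) proof}]
All bounds below hold with probability tending to one. The vector in parentheses in \eqref{plant} has norm $O(M\sqrt n)$, and $\|\X w\|=O(\sqrt n)$. So $\X^*\X^{*\top}-\X\X^\top$ has norm $O(M^2n)=o(\sqrt{np})$. Thus \eqref{frame} and \eqref{score} hold for the new data, and $\|\X_j^*\|^2\le4n$.

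Let $f=\mathbf 1_U/\sqrt k-\sqrt{1-\nu}\,w/M$. Its support has size $(1+o(1))k$, and $\|f\|^2=1+o(1)$. By \eqref{plant},
\[
P\X^*f=\sqrt\nu\,\big(Z\bar u-\sqrt{1-\nu}\,Zw/M\big).
\]
Lemma 2(a) and $\|f\|_1\le2\sqrt k$ give $\|(I-P)\X^*f\|^2\le Ck\ln p=o(\nu n)$. Hence $\|\X^*f\|^2\le3\nu n$. With $g'=\min(g,L)$ and $\nu\le1/(L\ln n)$, this gives
\[
\|\X^*f\|^2/n+\|f\|^2/g\le(1+o(1))/g'.
\]

For any small fixed $\epsilon>0$, the number of $z_j$ above $\sqrt{2(\theta_1-\epsilon)\ln p}$ is binomial with mean $hp^{\epsilon+o(1)}$. So $\min_{j\in H_+}z_j\ge(1-o(1))\sqrt{2\theta_1\ln p}$. The part of $f$ along $w$ contributes $O(\sqrt{k\ln p}/M)$ to $(\zeta^0)^\top f$. Let $\zeta$ denote the score vector of the new data. By \eqref{score} and \eqref{small},
\[
|(\zeta-\zeta^0)^\top f|\le C\sqrt k\,n/\sqrt{hp}=o(\sqrt k).
\]
Therefore $(\zeta^\top f)^2\ge(2-o(1))kr^2\theta_1\ln p$, and Proposition 2 yields
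\[
\G/k\ge(1-o(1))\,\theta_1g'r^2\ln p-(1+o(1))\Big(L+\frac12\ln(1+4g)\Big).
\]
If $\theta>0$, then $g'=g$ for large $n$ and $\ln(1+4g)=o(L)$. The right side is then $(\theta_1/\theta-1-o(1))L$. If $\theta=0$, then $g'\ln p/L\to\infty$, while the subtracted term is $O(L)$. In both cases $\G$ is at least a positive constant times $kL=n^{\chi_1+o(1)}$, which exceeds $n^{\chi'}$.
\end{proof}

The next lemma extends a calculation made for rank one in \cite{BKW}. Let $\mathrm{He}_\iota$ be the orthonormal Hermite polynomials in the entries of a matrix with $n'$ rows. Let $c_\iota(\Delta)$ be the mean of $\mathrm{He}_\iota$ when the rows are independent $\mathrm N(0,I+\Delta)$ vectors.

\begin{lemma}
$c_\iota(\Delta)=0$ when $|\iota|$ is odd. The sum $\sum_{|\iota|=2j}c_\iota(\Delta)c_\iota(\Delta')$ is the coefficient of $t^j$ in $\det(I-t\Delta\Delta')^{-n'/2}$.
\end{lemma}

\begin{proof}
For a row $x$, the Hermite generating function has mean
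\[
\E\exp(\tau^\top x-\|\tau\|^2/2)=\exp(\tau^\top\Delta\tau/2).
\]
So $c_\iota$ vanishes in odd degree, and is otherwise homogeneous of degree $|\iota|/2$ in $\Delta$. For small $t>0$, the likelihood ratios of the covariances $I+\sqrt t\Delta$ and $I+\sqrt t\Delta'$ against $I$ are square integrable. A Gaussian integral shows that their inner product is $\det(I-t\Delta\Delta')^{-n'/2}$. Apply Parseval's identity and compare coefficients.
\end{proof}

\begin{proof}[\textbf{Theorem 3(ii) proof}]
Condition on $\F$ and fix an orthonormal basis of the range of $P$. Given $(u,w)$, the $n'$ rows of $P\X^*_{S^c}$ are independent $\mathrm N(0,I+\Delta)$ vectors, where
\[
\Delta=(u\ \ w)\,\Gamma\,(u\ \ w)^\top,\qquad
\Gamma=\begin{pmatrix}0&M\\M&M^2+\nu-1\end{pmatrix}.
\]
Let $F$ have degree $D\le n^c$. Its Hermite expansion and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\big(\E_1[F\mid\F]-\E_0[F\mid\F]\big)^2\le\Lambda\operatorname{Var}_0(F\mid\F),\qquad
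\Lambda=\sum_{1\le|\iota|\le D}\E\,c_\iota(\Delta)c_\iota(\Delta'),
\end{equation}
where $\Delta'$ comes from an independent copy $(u',w')$.

Put $R_u=u^\top u'$ and $R_w=w^\top w'$. Disjointness of the supports gives $u^\top w'=w^\top u'=0$. So the nonzero eigenvalues of $\Delta\Delta'$ are squares of eigenvalues of $\Gamma\operatorname{diag}(R_u,R_w)$. This $2\times2$ matrix has trace $(M^2+\nu-1)R_w$ and determinant $-M^2R_uR_w$. Hence $\Delta\Delta'$ has at most two nonzero eigenvalues, of modulus at most
\[
R=2M^4R_w^2+2M^2|R_uR_w| .
\]
There is no term in $R_u^2$, which is why $h$ may be much smaller than $n$. The coefficient in Lemma 4 is at most, in modulus, the coefficient of $t^j$ in $(1-tR)^{-n'}$. The latter is at most $(nR)^j$. Thus
\[
\Lambda\le\sum_{1\le j\le D/2}\E(nR)^j.
\]

By \cite[Theorem 4]{Hoef}, the mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law. Together with Bernstein's inequality, this shows that a hypergeometric variable $J$ with mean $\mu$ satisfies
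\[
\|J-\mu\|_{L^q}\le C(\sqrt{q\mu}+q),\qquad q\ge1 .
\]
Now $R_u=(J-\mu)/(k(1-\nu))$, with $J=|U\cap U'|$ and $\mu=k^2/h$. Also $k'R_w$ is a sum of $J'$ independent signs, where $J'$ is hypergeometric with mean $k'^2/(p-s-h)$. Khintchine's inequality gives $\|k'R_w\|_{L^q}\le\sqrt{q\|J'\|_{L^q}}$. Since $k\ge k'\ge\sqrt h$, for $2\le q\le D$ we obtain
\[
\|R_u\|_{L^q}\le\frac{CD}{\sqrt h},\qquad
\|R_w\|_{L^q}\le CD\Big(\frac1{\sqrt p}+\frac1{k'}\Big)\le\frac{2CD}{\sqrt h}.
\]
By the Cauchy--Schwarz inequality and \eqref{small},
\[
\|nR\|_{L^j}\le CM^4D^2n^{-4c+o(1)}\le n^{-2c+o(1)},\qquad j\le D/2.
\]
Summing the geometric series gives $\Lambda\le n^{-c}$ for large $n$, whatever the conditioning. The variables generating $\F$ have the same law under $\PP_0$ and $\PP_1$. Averaging \eqref{CS} and using Jensen's inequality completes the proof.
\end{proof}

\section*{Appendix 4}

\begin{proof}[\textbf{Theorem 4 proof}]
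We transform an $n\times N$ instance of the problem in Assumption 4 into regression data. The constant $\nu$ is chosen below. Draw $\X_S$ and $\boldsymbol\varepsilon$, and set $\y=\X_S\boldsymbol\beta_{0,S}+\boldsymbol\varepsilon$. Let $t^2=\frac14(b-4)\ln n$. Add $t\boldsymbol\varepsilon/\sqrt n$ to each of the $N$ input columns, and place them at uniformly random distinct positions in $S^c$. Fill the other positions with independent standard Gaussian columns. This takes polynomial time.

\emph{The input without a spike.} Condition on $\boldsymbol\varepsilon$ with $\|\boldsymbol\varepsilon\|^2\le2n$. Let $J$ be the overlap of two independent sets of positions. The chi-squared divergence of $\X_{S^c}$ from a standard Gaussian matrix is
\[
\E\exp(Jt^2\|\boldsymbol\varepsilon\|^2/n)-1\le\exp\Big(\frac{N^2e^{2t^2}}{p-s}\Big)-1\to0,
\]
where we used the binomial comparison of Appendix 3. So the output is within $o(1)$ of $\PP_0$ in total variation.

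\emph{The input with a spike.} Let $U\subset S^c$ now denote the positions of the $k$ spiked columns, and $u=\mathbf 1_U/\sqrt k$. Given $U$ and these columns, the same calculation removes the shift from the other $N-k$ columns. So the output is within $o(1)$ of a mixture of laws $\PP_U$ of the following form. The rows of $\X$ are standard Gaussian in the directions orthogonal to $u$, and
\[
\X u=\sqrt\nu\,\mathbf n+\tau\boldsymbol\varepsilon,\qquad \tau=t\sqrt{k/n}\to0,
\]
where $\mathbf n$ is an independent standard Gaussian vector.

Under $\PP_U$ the rows are independent with covariance $I-(1-\nu-\tau^2)uu^\top$. The regression of $\y$ on $\X$ has coefficient $\boldsymbol\beta_0+\tau u/(\nu+\tau^2)$ and error variance $\nu/(\nu+\tau^2)\to1$. Hence $\PP_U\in\mathcal P_n$ for large $n$.

We next bound $\G$ under $\PP_U$, with probability tending to one. The matrix $\X\X^\top$ differs by $O(n)$ in norm from that of a standard Gaussian design. So \eqref{frame} and \eqref{score} hold. Also $\|\X_j\|^2\le4n$ and $\|\X u\|^2\le2\nu n$. The vector $\mathbf e$ equals $(I-P_S)\boldsymbol\varepsilon/\kappa$ plus a vector of norm $O(\sqrt n)$ in the span of $\X_S$, and it is independent of $\mathbf n$. Thus $\boldsymbol\varepsilon^\top\mathbf e=(1+o(1))n/\kappa$ and $\mathbf n^\top\mathbf e=O_p(\sqrt n)$. By \eqref{score},
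\[
\zeta^\top u=(1+o(1))\,t\sqrt k/\kappa .
\]
For large $n$ we have $1/g\le\nu$. Proposition 2 with $f=u$ then gives
\[
\G\ge k\Big\{\frac{t^2}{7\kappa^2\nu}-L-\frac12\ln(1+4g)\Big\}.
\]
The last two terms are $O(\ln n)$, with a constant that does not depend on $\nu$. For a small enough constant $\nu$, we therefore have $\PP_U(\G\ge n^{\chi'})\to1$. By symmetry this is uniform in $U$.

(i) Consider the test that accepts when $\Cert\ge n^{\chi'}$. With a spike, it accepts with probability at least $1-\delta_0-o(1)$. By Assumption 4 the same is true without a spike, and hence under $\PP_0$.

(ii) Consider the test that runs the sampler for the given polynomial time, and accepts if it halts and returns $S$. With a spike, it accepts with probability at most $\E e^{-\G}=o(1)$. By Assumption 4 the same holds under $\PP_0$. By Theorem 1, the sampler returns a model other than $S$ with $\PP_0$-probability $o(1)$. So it halts in time with probability $o(1)$.
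\end{proof}

\end{document}
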